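# The Exact Price of Foresight in Nurse Assignment and Online Speed Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage stochastic program for nurse assignment lets a nurse schedule deferrable care as though she knew the whole shift in advance. We determine the worst-case factor by which this assumption understates her expected penalty. The penalty is the same convex function in every period, and the worst case is over all numbers of periods and all scenario distributions. For every piecewise-linear penalty, the factor is the value of an explicit finite-dimensional problem. For the penalty $x^\beta$, $\beta>1$, it is
$$\min_{L>0}\frac{e^{(\beta-1)L}-1}{(\beta-1)L^{\beta}}.$$
A deterministic policy that uses no forecast attains these factors in every scenario, even when tasks have arbitrary deadlines. The formula is therefore also the optimal competitive ratio of the online speed scaling problem of Yao, Demers, and Shenker. For $\beta=3$ it is about $2.814$, whereas the best earlier bounds we know of are about $2.46$ and $6.7$.

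**Keywords:** nurse assignment, stochastic programming, nonanticipativity, speed scaling

## 1 Introduction

A nurse who is behind on documentation can catch up now or wait for a quieter hour. Catching up may overload her needlessly. Waiting may overload her far more if a patient deteriorates. She must choose before she knows what will happen.

Punnakitikashem, Rosenberger, and Buckley Behan [9] built this deferrable work into their stochastic program for patient assignment (SPA). The first stage assigns patients to nurses. The second stage schedules each nurse's work to minimize a convex penalty, with the entire scenario known. No nurse has that information. An assignment's value in SPA is thus only a lower bound on the penalty that it produces. In this paper, we find exactly how large the difference can be, and we give a scheduling policy with the best possible guarantee.

The rest of Section 1 reviews earlier work and lists the results. Section 2 defines the price of foresight. Section 3 presents the policy and states the theorems, and Section 4 evaluates the resulting constants. Section 5 gives conclusions and open questions. The main proofs are in the appendix.

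### 1.1 *Overview of Earlier Work*

#### 1.1.1 *Nurse Assignment*

Mullinax and Lawley [8] balanced deterministic workloads by integer programming. SPA [9] added uncertainty, time periods, and the distinction between urgent and deferrable care. Its authors solved the second stage by a greedy algorithm when the penalty is the same in all periods. Sagnol and Schmidt genannt Waldschmidt [11] compared fixed and adaptive assignments in a one-period overtime model. Our question concerns the timing of work once the assignment is fixed.

#### 1.1.2 *Online Speed Scaling*

Yao, Demers, and Shenker [13] considered a processor that consumes power $x^\beta$ at speed $x$ and must finish tasks, revealed over time, by their deadlines. Their Average Rate policy uses at most $2^{\beta-1}\beta^\beta$ times the optimal energy. Bansal, Kimbrel, and Pruhs [2] obtained the ratios $\beta^\beta$ and $2(\beta/(\beta-1))^\beta e^\beta$. They also showed that $e$ is the optimal ratio for the maximum speed. Bansal, Chan, Katz, and Pruhs [1] obtained about $2.4$ for $\beta=2$ and $6.7$ for $\beta=3$, and they proved the lower bound $e^{\beta-1}/\beta$. To our knowledge, the optimal ratio was not known for any $\beta>1$.

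#### 1.1.3 *Methods*

Our admission rule is Edmonds' polymatroid greedy algorithm [4], and its monotonicity follows from a standard lattice argument [12]. Averaging over geometric speed classes is the device behind randomized doubling [3]. Marginal prices appear in primal-dual analyses of speed scaling [5], and martingale prices for nonanticipativity go back to Rockafellar and Wets [10]. The last step of our lower bound for powers adapts a familiar argument for delay differential equations [6].

### 1.2 *Contribution*

The following results assume that the penalty does not change over time.

- *Piecewise-Linear Penalties.* We determine the price of foresight for every such penalty allowed in SPA. It is one for two pieces, which includes excess workload, and it exceeds one for three or more pieces.
- *Online Speed Scaling.* We determine the optimal competitive ratio for every $\beta>1$, for deterministic and randomized policies alike.
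- *Unknown Penalties.* One policy lets a nurse who works $e$ times faster match a clairvoyant nurse under all convex penalties at once. No smaller factor suffices.

The upper bounds hold for arbitrary time windows. The lower bounds use only work that is due at the end of the shift.

## 2 Model Description

### 2.1 *Model Assumptions*

The first three assumptions come from [9], where the third supports the greedy algorithm.

**Assumption A1.** The assignment is fixed for the shift, and the penalties of the nurses are added.

**Assumption A2.** Direct care is done in the period in which it arises. Indirect care may be divided among that period and all later ones.

**Assumption A3.** A nurse has the same penalty function in every period.

We replace foresight by the following assumption.

**Assumption A4.** The care that arises in a period is revealed at the start of that period.

### 2.2 *Stochastic Model without Foresight*

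By A1, we can consider one nurse at a time. A *penalty* is a convex nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. We write $f'$ for its **left** derivative. There is a measure $M$ on $(0,\infty)$ such that
$$f(x)=f'(0+)\,x+\int (x-c)_+\,M(dc),\qquad f'(x)=f'(0+)+M\big((0,x)\big). \tag{1}$$
The penalties of SPA have breakpoints $0=m_1<\dots<m_k<m_{k+1}=\infty$ and slope $\alpha_i$ between $m_i$ and $m_{i+1}$, where $0\le\alpha_1<\dots<\alpha_k$.

A *task* $j$ has work $w_j>0$ and a window $I_j=[r_j,D_j]$ of positive length. An *input* is a finite set of tasks, numbered in order of their release times $r_j$. A *schedule* gives each task a nonnegative rate that vanishes outside $I_j$ and integrates to $w_j$. If $x(t)$ is the total rate, the schedule incurs the penalty $\int f(x(t))\,dt$. Let $Q_f$ be the least penalty of a schedule.

A policy is *nonanticipative* if its rates up to time $t$ depend only on the tasks released by time $t$. Such a policy is *$\rho$-competitive* if its penalty is at most $\rho Q_f$ on every input. For $f(x)=x^\beta$, this is the problem of [13]. A processor that handles one task at a time can follow the total rate $x(t)$ in order of earliest deadline. By Jensen's inequality, replacing the rates of a randomized policy by their expectations does not increase its expected penalty. It therefore suffices to consider deterministic policies.

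In a shift of $T$ periods, the direct care of period $t$ is a task with window $[t-1,t]$. Its indirect care is a task with window $[t-1,T]$. Averaging the rates within each period preserves feasibility and does not increase the penalty. It also preserves nonanticipativity, because nothing is released inside a period. Thus $Q_f$ is exactly the recourse value in SPA.

An *instance* consists of $T$ and finitely many scenarios for the care, with their probabilities. Its *two-stage value* is $\mathrm{TS}=\mathbb E\,Q_f$. Its *multistage value* $\mathrm{MS}$ is the least expected penalty of a nonanticipative policy, which may use the scenario distribution. The *price of foresight* is
$$\Pi(f)=\inf\{\rho\ge1:\ \mathrm{MS}\le\rho\,\mathrm{TS}\text{ for every instance}\}.$$

**Proposition 1.** *If a $\rho$-competitive policy exists, with $\rho\ge1$, then $\Pi(f)\le\rho$. If all nurses have penalty $f$, an optimal assignment for SPA is within a factor $\Pi(f)$ of optimal for the multistage problem.*

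*Proof.* The first claim follows by taking expectations. For the second, sum the values over the nurses. If $X^*$ is optimal for SPA and $X$ is any feasible assignment, then $\mathrm{MS}(X^*)\le\Pi(f)\mathrm{TS}(X^*)\le\Pi(f)\mathrm{TS}(X)\le\Pi(f)\mathrm{MS}(X)$. □

The proposition allows any restrictions on assignments, including eligibility and patient-to-nurse ratio constraints.

## 3 Algorithmic Approach

In this section, we label arriving work by the speed that it requires. We then schedule it by averaging constant-speed schedules, and we choose the average optimally.

### 3.1 *Labeling the Work*

For a set $B$ of tasks, let $w(B)$ be their total work and $|I(B)|$ the length of the union $I(B)$ of their windows. The *overload* of a set $S$ at speed $c\ge0$ is
$$H(S,c)=\max_{B\subseteq S}\{w(B)-c\,|I(B)|\}.$$
With $[j]=\{1,\dots,j\}$, the amount of task $j$ *admitted at speed $c$* is
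$$a_j(c)=w_j-H([j],c)+H([j-1],c).$$
Lemma 6 in the appendix shows that $a_j$ is continuous and nondecreasing, and that it runs from $0$ to $w_j$.

Regard task $j$ as a continuum of *pieces* $y\in(0,w_j]$. The *label* of a piece is
$$\ell(y)=\min\{c:a_j(c)\ge y\}\in(0,\infty).$$
Exactly $a_j(c)$ units of task $j$ have labels at most $c$. Labels are known at release and never change. We write $\int\cdot\,dy$ for integration over all pieces of all tasks.

### 3.2 *Ladder Policy*

A *ladder* is a positive nondecreasing function $v$ on $(z_0,\infty)$, where $z_0\in\{0,-\infty\}$, such that $s(z)=\int_{z_0}^z v(u)\,du$ is finite. For each $z$, we simulate a *machine* of speed $v(z)$. Let $\zeta(\ell)=\inf\{z>z_0:v(z)\ge\ell\}$.

**Algorithm 1** Ladder Policy.

1. When a task is released, label its pieces.
2. Give a copy of each piece of label $\ell$ to every machine $z$ with $\zeta(\ell)<z\le\zeta(\ell)+1$.
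3. Whenever machine $z$ has unfinished work, it processes the work with the earliest deadline at speed $v(z)$.
4. The nurse's rate on a task is the integral over $z$ of the machines' rates on that task.
5. Pieces with $\zeta(\ell)=\infty$ go to no machine. The nurse also performs these, at a constant rate over their windows.

Define
$$\kappa(\ell)=\int_{\zeta(\ell)}^{\zeta(\ell)+1}f'(s(z))\,dz$$
if $\zeta(\ell)<\infty$, and let $\kappa(\ell)=\sup f'$ otherwise.

**Theorem 2.** *The ladder policy is nonanticipative and meets every deadline. For every penalty $f$ and every input, its total rate $x$ satisfies*
$$\int f(x(t))\,dt\le\int\kappa(\ell(y))\,dy,\qquad\text{while}\qquad Q_f\ge\int f'(\ell(y))\,dy. \tag{2}$$
*In particular, the policy is $\rho$-competitive if $\kappa(\ell)\le\rho f'(\ell)$ for all $\ell>0$.*

### 3.3 *Optimal Ladders*

Take speeds $0<c_1<\dots<c_K$ and widths $\nu\in[0,1]^{K-1}$. Put $z_1=0$, $z_{i+1}=z_i+\nu_i$ for $i<K$, and $z_{K+1}=\infty$. The *step ladder* has $v(z)=c_i$ for $z_i<z\le z_{i+1}$. With $c_0=0$, a label in $(c_{i-1},c_i]$ has $\zeta=z_i$, and its value of $\kappa$ is
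$$\kappa_i(\nu)=\int_{z_i}^{z_i+1}f'(s(z))\,dz.$$
Only the points $z_i$ and $z_i+1$ separate machines that behave differently. The policy therefore simulates fewer than $2K$ machines.

**Theorem 3.** *Let $f$ be a piecewise-linear penalty with $k\ge2$ pieces, and take $K=k-1$ and $c_i=m_{i+1}$. Then*
$$\Pi(f)=\min\big\{\rho\ge1:\ \text{some }\nu\in[0,1]^{k-2}\text{ has }\kappa_i(\nu)\le\rho\,\alpha_i\text{ for }i=1,\dots,k-1\big\}. \tag{3}$$
*This is also the optimal competitive ratio for arbitrary windows, and a minimizing step ladder attains it. It equals one if and only if $k=2$. For $k=3$ and $\theta=m_2/m_3$,*
$$\Pi(f)=1+\frac{\theta(1-\theta)(\alpha_2-\alpha_1)(\alpha_3-\alpha_2)}{(1-\theta)\alpha_2(\alpha_2-\alpha_1)+\theta\alpha_1(\alpha_3-\alpha_1)}. \tag{4}$$

The case $k=2$ reflects the classical fact that a machine of fixed speed needs no foresight to minimize its unfinished work.

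**Theorem 4.** *Let $f(x)=x^\beta$ with $\beta>1$. Both $\Pi(f)$ and the optimal competitive ratio for arbitrary windows equal*
$$\rho_\beta=\min_{L>0}\frac{e^{(\beta-1)L}-1}{(\beta-1)L^\beta}. \tag{5}$$
*The ladder $v(z)=e^{Lz}$ on $\mathbb R$, with $L$ a minimizer, attains this ratio. Moreover,*
$$\frac{e^{\beta-1}}{\beta}\le\rho_\beta\le\frac{e^{\beta-1}-1}{\beta-1}.$$

**Corollary 5.** *The policy with ladder $v(z)=e^z$ satisfies $\int f(x(t)/e)\,dt\le Q_f$ for every penalty $f$ and every input. The constant $e$ cannot be reduced, even if the policy may depend on $f$.*

The lower bounds share one construction. Given a step ladder, we build a scenario tree on which the marginal penalty of the averaged schedule is a martingale. No nonanticipative change to that schedule can then reduce its expected penalty. A fixed-point argument supplies a ladder for which this lower bound meets the upper bound. The details are in the appendix.

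## 4 Numerical Comparison

Table 1 compares (5) with the bounds of [1]. As $\beta\to\infty$, Theorem 4 shows that the lower bound $e^{\beta-1}/\beta$ is asymptotically exact. The upper bound of [2] exceeds it by a factor of order $\beta$.

| $\beta$ | Earlier lower bound | Earlier upper bound | Optimal $L$ | Optimal ratio $\rho_\beta$ |
|---|---|---|---|---|
| 2 | 1.36 | 2.4 | 1.594 | 1.544 |
| 3 | 2.46 | 6.7 | 1.411 | 2.814 |

Table 1: *Competitive ratios for quadratic and cubic penalties, rounded*

The experiments in [9] measure excess workload, which has two pieces. Theorem 3 shows that their reported values do not depend on foresight.

Suppose instead that work beyond 60 minutes in an hour has marginal penalty one, and work beyond 75 minutes has marginal penalty two. Then $\theta=0.8$, the slopes are $(0,1,2)$, and (4) gives $\Pi(f)=1.8$. With this one added breakpoint, the best attainable expected penalty can exceed the SPA value by up to 80%.

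## 5 Conclusions and Future Research

We determined the price of foresight for time-invariant piecewise-linear and power penalties. In both cases it equals the optimal competitive ratio for arbitrary windows. Knowing the scenario distribution therefore gives no advantage in the worst case.

Our worst-case instances have dependent periods, and the number of periods is unrestricted. The price may be smaller for a fixed number of periods or for independent care requirements. Finding it in those cases, and for penalties that vary during the shift, are topics for future research.

## Appendix

We first prove Theorem 2. We then construct the worst-case scenarios and prove the remaining results. We use Brouwer's fixed-point theorem and one classical scheduling fact [7]: if every set $B$ of tasks has total work at most $c|I(B)|$, then preemptive earliest-deadline-first processing at speed $c$ meets all deadlines.

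**Lemma 6.** *The admitted amounts have the following properties.*

*(a) Each $a_j$ is continuous and nondecreasing, $a_j(0)=0$, and $a_j(c)=w_j$ for large $c$.*

*(b) Every set $B$ of tasks satisfies $\sum_{j\in B}a_j(c)\le c|I(B)|$.*

*(c) For every schedule with total rate $x$, the work with label greater than $c$ is at most $\int(x(t)-c)_+\,dt$.*

*Proof.* Let $S'\subseteq S$, $j\notin S$, and $c\le c'$. We claim that
$$H(S\cup\{j\},c)-H(S,c)\ \ge\ H(S'\cup\{j\},c')-H(S',c'). \tag{6}$$
Let $B$ attain $H(S,c)$, and let $B'$ attain $H(S'\cup\{j\},c')$. Then $B\cup B'\subseteq S\cup\{j\}$ and $B\cap B'\subseteq S'$. The function $|I(\cdot)|$ is monotone and submodular, so
$$c|I(B\cup B')|+c'|I(B\cap B')|\le c\big(|I(B)|+|I(B')|\big)+(c'-c)|I(B')|=c|I(B)|+c'|I(B')|.$$
Also, $w(B\cup B')+w(B\cap B')=w(B)+w(B')$. Using the union in $H(S\cup\{j\},c)$ and the intersection in $H(S',c')$ proves (6).

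For (a), monotonicity is (6) with $S=S'=[j-1]$. The other claims hold because $H(S,c)$ is continuous in $c$, equals $w(S)$ at $c=0$, and vanishes for large $c$.

For (b), inequality (6) gives $w_j-a_j(c)\ge H(B\cap[j],c)-H(B\cap[j-1],c)$ for each $j\in B$. Summing yields
$$w(B)-\sum_{j\in B}a_j(c)\ge H(B,c)\ge w(B)-c|I(B)|.$$

For (c), the work with label greater than $c$ is $\sum_j(w_j-a_j(c))$. This sum telescopes to the overload of the whole input. Every set $B$ satisfies $w(B)\le\int_{I(B)}x(t)\,dt$, so that overload is at most $\int(x(t)-c)_+\,dt$. □

*Proof of Theorem 2.* The labels and the machines use only released tasks, so the policy is nonanticipative.

Machine $z$ receives only pieces with labels at most $v(z)$. Hence it receives at most $a_j(v(z))$ units of task $j$, and by Lemma 6(b) it meets all deadlines. Each copied piece goes to a set of machines of measure one. Steps 4 and 5 therefore perform exactly $w_j$ units of task $j$ within its window.

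Let $b(z,t)$ be one if machine $z$ is busy at time $t$, and zero otherwise. Step 4 has total rate $\bar x(t)=\int v(z)b(z,t)\,dz$. For fixed $t$, the function $G(z)=\int_{z_0}^z v(u)b(u,t)\,du$ is at most $s(z)$. A change of variables and the monotonicity of $f'$ give
$$f(\bar x(t))=\int f'(G(z))\,v(z)b(z,t)\,dz\le\int f'(s(z))\,v(z)b(z,t)\,dz. \tag{7}$$
Equality holds if the busy machines form an initial interval of $(z_0,\infty)$.

The integral $\int v(z)b(z,t)\,dt$ is the work given to machine $z$. Integrating (7) over $t$ and exchanging the order of integration bounds the penalty of $\bar x$ by $\int\kappa(\ell(y))\,dy$, taken over the copied pieces. Step 5 adds at most $\sup f'$ per unit of work. This proves the first inequality in (2).

For the second, integrate Lemma 6(c) against $M$, add $f'(0+)$ times the total work, and apply (1). □

**Lemma 7.** *Let $f$ be a penalty with $f'(c_1)>0$, and let a step ladder have widths $\nu\in(0,1)^{K-1}$. Then*
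$$\Pi(f)\ge\min_{1\le i\le K}\frac{\kappa_i(\nu)}{f'(c_i)}.$$

*Proof.* We construct a random input on $[0,1]$ with every deadline equal to $1$. We divide it into periods at the end.

*Step 1: The scenario tree.* Let $h(i)$ be the largest $j$ with $z_j<z_i+1$. Then $h$ is nondecreasing and $i\le h(i)\le K$.

The input consists of at most $K$ tasks, released at times $0=t_1<t_2<\cdots$. To define them, we use $K$ auxiliary *queues*, which are initially empty. Queue $j$ receives a copy of task $i$ exactly when $i\le j\le h(i)$, and it drains at speed $c_j$. Let $Y_j(t)$ be its content. Task $i$, if it is released, has work
$$w_i=c_i(1-t_i)-Y_i(t_i-). \tag{8}$$
Queue $i$ receives nothing afterward, so it stays busy until exactly time $1$.

The process moves through states $(i,j)$ with $i\le j\le h(i)$. In state $(i,j)$, the latest task is $i$, and the busy queues are exactly $1,\dots,j$. The rules are as follows.

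- Releasing task $i$ starts state $(i,h(i))$.
- A state $(i,j)$ with $j>i$ lasts until queue $j$ empties. A coin is then tossed. On heads, task $i+1$ is released immediately. On tails, the state becomes $(i,j-1)$.
- A state $(i,i)$ lasts until time $1$.

We check by induction that these rules are consistent. While task $i$ is the latest,
$$c_i(1-t)=Y_i(t)\ge Y_{i+1}(t)\ge\dots\ge Y_K(t).$$
Draining preserves this order because the speeds increase with the index. At a release time $t<1$, equation (8) gives $w_{i+1}\ge(c_{i+1}-c_i)(1-t)>0$. Adding this work to queues $i+1,\dots,h(i+1)$ preserves the order among queues $i+1,\dots,K$. The order also shows that, in state $(i,j)$ with $j>i$, queue $j$ empties strictly before all lower queues, and hence before time $1$. Every state thus has positive duration, and the tree is finite.

Associate with each state the speed
$$\sigma(i,j)=s\big(\min\{z_{j+1},\,z_i+1\}\big)>0.$$
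By the definition of $h$, we have $\sigma(i,h(i))=s(z_i+1)$. Therefore, for $j>i$,
$$\sigma(i,j-1)\le\sigma(i,j)\le\sigma(i+1,h(i+1)).$$
Since $f'$ is nondecreasing, we can choose each coin's probability so that the conditional expected change in $f'(\sigma)$ is zero. This completes the construction. Let $\sigma(t)$ be the speed of the state at time $t$, and put $w_i=0$ for tasks that are never released.

*Step 2: The speed $\sigma(t)$ is the total rate of a schedule with penalty $\sum_i w_i\kappa_i(\nu)$.* Give a copy of task $i$ to every machine $z\in(z_i,z_i+1]$, and average the machines as in Algorithm 1.

Fix a machine $z\le z_K+1$, and let $j$ satisfy $z_j<z\le z_{j+1}$. The machine has speed $c_j$. It receives the released tasks among $i_0,\dots,j$, where $i_0$ is the least index with $z\le z_{i_0}+1$. Queue $j$ receives all these tasks and no later ones.

Queue $j$ is empty just before task $i_0$ is released. This is clear if $i_0=1$. Otherwise $z_{i_0-1}+1<z\le z_{j+1}$, so $h(i_0-1)\le j$. Task $i_0$ is released only when queue $h(i_0-1)$ and all higher queues are empty.

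Thus machine $z$ is idle until task $i_0$ is released, and from then on it has the same content as queue $j$. In particular, every machine finishes by time $1$. It also follows that, in any state $(i,j)$, the busy machines are exactly those with $0<z\le\min\{z_{j+1},z_i+1\}$. Their total rate is $\sigma(i,j)$, and (7) holds with equality. In every scenario, therefore,
$$\int_0^1\sigma(t)\,dt=\sum_i w_i,\qquad\int_0^1 f(\sigma(t))\,dt=\sum_i w_i\kappa_i(\nu). \tag{9}$$

*Step 3: No nonanticipative policy has a smaller expected penalty.* Let $x$ be the total rate of such a policy. Put $\Lambda(t)=f'(\sigma(t))$ and $\Delta(t)=\int_0^t(x(u)-\sigma(u))\,du$. Then $\Delta(0)=\Delta(1)=0$. Convexity and summation by parts give
$$\int_0^1\big(f(x)-f(\sigma)\big)\,dt\ \ge\ \int_0^1\Lambda\,(x-\sigma)\,dt\ =\ -\sum_{\text{toss times }t}\Delta(t)\big(\Lambda(t+)-\Lambda(t-)\big).$$
The time $t$ of a toss and all releases before $t$ are determined by the earlier tosses. By nonanticipativity, so is $\Delta(t)$. The jump in $\Lambda$ has conditional mean zero, so the right side has mean zero. With $\omega_i=\mathbb E\,w_i$, equation (9) gives
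$$\mathbb E\int_0^1 f(x(t))\,dt\ge\sum_i\omega_i\kappa_i(\nu). \tag{10}$$

*Step 4: The clairvoyant penalty is at most $\sum_i w_if'(c_i)$.* Fix a scenario. If task $j$ is released, then tasks $1,\dots,j$ can be completed at speed at most $c_j$. Indeed, each task $i$ with $h(i)<j$ fits in $[t_i,t_{i+1}]$, because the slower queue $h(i)$ clears it there. The remaining tasks among $1,\dots,j$ come later, and queue $j$ completes them.

Let $x^*$ be the slope of the greatest convex function on $[0,1]$ that lies on or below the points $(t_i,w_1+\dots+w_{i-1})$ for released tasks $i$, and the point $(1,\sum_iw_i)$. This rate is nonnegative and nondecreasing. It completes all the work and never runs ahead of the releases, so it is feasible.

Fix $c>0$. If the set $\{x^*>c\}$ is nonempty, it is an interval from some $a$ to $1$, and the convex function passes through one of the given points at $a$. Consequently,
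$$\int_0^1(x^*(t)-c)_+\,dt=\sum_{i:\,t_i\ge a}w_i-c(1-a)\le\sum_{i:\,c_i>c}w_i.$$
The inequality holds because the tasks with $c_i\le c$ can be completed at speed at most $c$. The resulting bound is trivial if the set is empty. Integrating it against $M$ and using (1) gives
$$\int_0^1 f(x^*(t))\,dt\le\sum_iw_if'(c_i). \tag{11}$$

*Step 5: Periods.* Round every release time up to a multiple of $1/T$. For large $T$, the rounded times in each scenario are distinct and less than $1$. A nonanticipative policy for the rounded input gives one for the original input, so (10) still holds.

The penalty of the schedule $x^*$ in Step 4 depends continuously on the release times, and there are finitely many scenarios. By (11), the expected clairvoyant penalty of the rounded input is at most $\sum_i\omega_if'(c_i)+o(1)$ as $T\to\infty$.

Multiplying time and work by $T$ leaves the speeds unchanged and multiplies all penalties by $T$. The result is an instance with $T$ periods and only indirect care. Since $\omega_1=c_1>0$, we conclude that
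$$\Pi(f)\ge\frac{\sum_i\omega_i\kappa_i(\nu)}{\sum_i\omega_if'(c_i)}\ge\min_i\frac{\kappa_i(\nu)}{f'(c_i)}.\qquad\square$$

**Lemma 8.** *Let $f'>0$ on $(0,\infty)$, and let the speeds satisfy $f'(c_1)<\dots<f'(c_K)$. Then some $\nu\in(0,1]^{K-1}$ satisfies $\kappa_i(\nu)\le\Pi(f)f'(c_i)$ for all $i$.*

*Proof.* Let $R_i(\nu)=\kappa_i(\nu)/f'(c_i)$. The quantity $s(z_i+u)$ is continuous in $\nu$ and strictly increasing in $u$, and $f'$ has at most countably many discontinuities. Dominated convergence shows that $\kappa_i$, and hence $R_i$, is continuous.

By Brouwer's theorem, the map
$$\nu_i\mapsto\min\big\{1,\max\{0,\ \nu_i+R_i(\nu)-R_{i+1}(\nu)\}\big\},\qquad i=1,\dots,K-1,$$
has a fixed point $\nu\in[0,1]^{K-1}$. If $\nu_i=0$, then $\kappa_i=\kappa_{i+1}>0$. This gives $R_i>R_{i+1}$, which is impossible at a fixed point with $\nu_i=0$. Thus all widths are positive. Moreover, $R_i\ge R_{i+1}$ for every $i<K$, with equality whenever $\nu_i<1$.

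Let $K'$ be the first index with $\nu_{K'}=1$, or let $K'=K$ if there is none. Then $R_1=\dots=R_{K'}=\max_iR_i$. Deleting the speeds above $c_{K'}$ leaves the ladder unchanged on $(0,z_{K'}+1]$, so it preserves $\kappa_1,\dots,\kappa_{K'}$. Lemma 7, applied to this shorter ladder, gives $\Pi(f)\ge\max_iR_i$. □

*Proof of Theorem 3.* Problem (3) is feasible, because $\nu=(1,\dots,1)$ gives $\kappa_1=\alpha_1$, and all other slopes are positive. By continuity and compactness, it has a minimum $\rho^*$.

Use a minimizing step ladder. A label $\ell\in(m_i,m_{i+1}]$ with $i<k$ has $\kappa(\ell)=\kappa_i\le\rho^*\alpha_i=\rho^*f'(\ell)$. A larger label has $\kappa(\ell)=\alpha_k=f'(\ell)$. By Theorem 2 the policy is $\rho^*$-competitive, so $\Pi(f)\le\rho^*$.

For the converse, let $f_\varepsilon(x)=f(x)+\varepsilon x$ with $\varepsilon>0$. This change adds the same nonnegative amount to MS and TS, so $\Pi(f_\varepsilon)\le\Pi(f)$. Applying Lemma 8 to $f_\varepsilon$ gives widths with
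$$\kappa_i(\nu)+\varepsilon\le\Pi(f)(\alpha_i+\varepsilon),\qquad i=1,\dots,k-1,$$
where $\kappa_i$ is computed for $f$. A limit point of these widths as $\varepsilon\to0$ shows that $\rho^*\le\Pi(f)$. By Proposition 1, no policy has a smaller competitive ratio.

If $k=2$, then $\kappa_1=\alpha_1$ and $\rho^*=1$. Suppose that $k\ge3$ and $\rho^*=1$. The constraint $\kappa_1\le\alpha_1$ forces $s(1)\le c_1$, so $\nu_1=1$. Then $s>c_1$ on $(1,2]$, and $s(2)\ge c_1+c_2>c_2$. Hence $\kappa_2>\alpha_2$, a contradiction.

For $k=3$, put $\eta=1-\nu_1$. Direct integration gives
$$\kappa_1=\alpha_1+(1-\theta)(\alpha_2-\alpha_1)\eta,\qquad\kappa_2=\alpha_2+\theta(\alpha_3-\alpha_2)-\theta(\alpha_3-\alpha_1)\eta.$$
If $\alpha_1=0$, then $\eta=0$ is forced. Otherwise, as $\eta$ runs from $0$ to $1$, the ratio $\kappa_1/\alpha_1$ increases from one, while $\kappa_2/\alpha_2$ decreases from above one to below one. The optimum is where they meet. Both cases give (4). □

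*Proof of Theorem 4.* Put $q=\beta-1$. The function in (5) tends to infinity as $L\to0$ and as $L\to\infty$, so it has a minimizer. At a minimizer, $qLe^{qL}=\beta(e^{qL}-1)$. Hence $\rho_\beta=(e^L/L)^q/\beta\ge e^q/\beta$. The choice $L=1$ gives the stated upper estimate.

For the ladder $v(z)=e^{Lz}$, we have $s(z)=e^{Lz}/L$, and so
$$\kappa(\ell)=\beta\int_0^1\Big(\frac{\ell e^{Lu}}{L}\Big)^q du=\frac{e^{qL}-1}{qL^\beta}\,f'(\ell).$$
Theorem 2 gives a $\rho_\beta$-competitive policy. By Proposition 1, it remains to prove that $\Pi(f)\ge\rho_\beta$.

Suppose not, and choose $\gamma>1$ such that $R=\gamma^q\Pi(f)<\rho_\beta$. Apply Lemma 8 with $c_i=\gamma^{i-1}$, where $K$ is large and will be chosen below. Put $Z=z_K$. For $z\in(z_i,z_{i+1}]$ with $i<K$, the monotonicity of $s$ gives
$$\int_z^{z+1}s(u)^q\,du\le\frac{\kappa_{i+1}(\nu)}{\beta}\le\Pi(f)\,c_{i+1}^q.$$
Since $v(z)=c_i$, it follows that
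$$\int_z^{z+1}s(u)^q\,du\le R\,v(z)^q,\qquad 0<z\le Z. \tag{12}$$

We first bound the growth of $v$. For $u\in[z+\frac34,z+1]$, we have $s(u)\ge\frac14v(z+\frac12)$. Thus (12) gives
$$v(z+\tfrac12)\le C\,v(z),\qquad C=(4^\beta R)^{1/q}>1.$$
This inequality also holds for $z>Z$, where $v$ is constant. Since $v=1$ on $(0,\nu_1]$, we obtain $v(z)\le C^{\lceil2z\rceil}$ for all $z>0$. Together with $s(1)\ge1$, this gives
$$\frac{v(1)}{s(1)}\le C^2,\qquad\gamma^{K-1}=v(Z+\tfrac12)\le C^{2Z+2}. \tag{13}$$
The constant $C$ does not depend on $K$, so $Z\to\infty$ as $K\to\infty$.

Next, let $L_n=R^{-1/q}(\rho_\beta/R)^{n/q}$. We show by induction that
$$\frac{v(z)}{s(z)}\ge L_n\qquad\text{for }0<z\le Z-n. \tag{14}$$
For $n=0$, this follows from (12), because $s$ is increasing. Assume (14) for $n$, and let $0<z\le Z-n-1$. Since $s'=v$ almost everywhere, $s(z+u)\ge s(z)e^{L_nu}$ for $0\le u\le1$. By (12) and the definition of $\rho_\beta$,
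$$R\Big(\frac{v(z)}{s(z)}\Big)^q\ge\frac{e^{qL_n}-1}{qL_n}\ge\rho_\beta L_n^q.$$
This is (14) for $n+1$.

Because $R<\rho_\beta$, some $n$ has $L_n>C^2$. Choose $K$ so large that $Z\ge n+1$. Then (14) at $z=1$ contradicts (13). □

*Proof of Corollary 5.* Apply the first inequality of (2) to the penalty $g(x)=e\,f(x/e)$. Since $s(z)=v(z)=e^z$, the corresponding value of $\kappa(\ell)$ is $\int_0^1f'(\ell e^{u-1})\,du\le f'(\ell)$. The second inequality of (2), applied to $f$, now gives $e\int f(x(t)/e)\,dt\le Q_f$. This implies the claim.

If a constant $\lambda<e$ sufficed, then taking $f(x)=x^\beta$ would give $e^{\beta-1}/\beta\le\rho_\beta\le\lambda^\beta$ for all $\beta>1$. This fails for large $\beta$. □
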